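# Strictly Concave Parametric Programming with a Stieltjes Preconditioner: Superlinear Accuracy Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

The solution path of a regular strictly concave parametric program is Lipschitz, so $O(1/\varepsilon)$ optimizations trace it to within $\varepsilon$. We improve this exponent uniformly in the dimension for a class of programs that may be arbitrarily ill conditioned. The assumptions are bounds on curvature and derivatives, and that the dual Hessian has relative condition number at most $\kappa$ with respect to a Stieltjes matrix or the inverse of one. A bisection rule then needs $O(\varepsilon^{-1/(1+s)})$ optimizations, where $s=c/\sqrt{\kappa}$ and $c>0$ is absolute. The order $1/\sqrt{\kappa}$ is best possible, and no uniform gain survives if the Stieltjes sign pattern is dropped. The result applies to finite element models of obstacle problems and of frictionless elastic contact along a flat face, independently of the mesh size.

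## 1. Introduction

Geoffrion [6, 7] studied the family of programs

$$(P\alpha)\qquad \text{Maximize } f(x;\alpha)=\alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m,$$

for $0\le\alpha\le1$. Its solutions $x^*(\alpha)$ describe the tradeoff between two criteria. His procedure follows $x^*(\alpha)$ by Newton's method and stops at each *point of change*, where the set of binding constraints must be revised. In [7, Sec. 4] he notes that the permissible step in $\alpha$ has a positive lower bound, and he recommends variable steps and first-order extrapolation.

How much do these devices gain on a large problem? There may be exponentially many points of change [5, 11], so a practical step must pass over many of them. The derivative of the path may jump at each one, and Taylor's theorem then says nothing. We show that, for a broad class of programs, interpolation and extrapolation nevertheless have an order of accuracy greater than one. The constants do not involve the number of variables, of constraints, or of points of change.

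### 1.1 Informal Review

We assume Geoffrion's four conditions throughout:

1. All functions are analytic, and the $g_i$ are concave.
2. The feasible region is nonempty and bounded.
3. The Hessians of $f_1$ and $f_2$ are negative definite on that region.
4. The constraints binding at $x^*(\alpha)$ have linearly independent gradients.

In our examples, Condition 2 is met by adding a large ball constraint that never binds.

We use the following consequence of his Basic Theorem ([6]; see [7, Secs. 1.1 and 2]). The solution $x^*(\alpha)$ and its multiplier vector $u^*(\alpha)$ are unique and continuous. Moreover, $[0,1]$ is a finite union of closed intervals on each of which they are analytic, endpoints included.

Let $H(\alpha)$ be minus the Hessian in $x$ of $f+\sum u_i^*g_i$ at $x^*(\alpha)$. For a set $R$ of constraints, let $G(\alpha)$ be the Jacobian of $g_R=(g_i)_{i\in R}$ there. The *dual Hessian* is

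$$M(\alpha)=G(\alpha)H(\alpha)^{-1}G(\alpha)^T.$$

Unmarked norms are Euclidean norms or the operator norms they induce, and $\|v\|_B^2=v^TBv$. Any linear change of the variables $x$ may be made at the outset.

### 1.2 A Fifth Condition

A *Stieltjes matrix* is a symmetric positive definite matrix with no positive entry off the diagonal. Examples are positive diagonal matrices and grounded Laplacians of weighted graphs.

*Condition 5:* There are a number $\kappa\ge1$ and an integer $K\ge1$ with the following property. For each closed interval $J\subset[0,1]$ of length $1/K$, there are a set $R$ containing every constraint that binds somewhere in $J$, and a matrix $P$ with $P$ or $P^{-1}$ Stieltjes, such that for all $\alpha\in J$:

(a) $\kappa^{-1/2}P\preceq M(\alpha)\preceq\kappa^{1/2}P$.

(b) $H(\alpha)\succeq I/K$, and the following have norm at most $K$ at $x^*(\alpha)$: the gradient of $f_1-f_2$; the second and third derivatives of $f_1$ and $f_2$; the first and second derivatives of $P^{-1/2}g_R$; and $\sum u_i^*D^3g_i$.

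The condition number of $P$, and hence that of $M$, is unrestricted. Below, $C$ denotes a constant that may change from line to line. It is absolute in section 2. Elsewhere it depends only on $\kappa$ and $K$, unless stated otherwise.

Under Conditions 1 through 5, and with $s=c/\sqrt\kappa$ for an absolute constant $c>0$, we prove the following.

- First-order extrapolation over a step $h$ has root-mean-square error at most $Ch^{1+s}$ (section 3).
- A bisection rule that knows nothing of $P$, $\kappa$ or $K$ yields a feasible path within $C\varepsilon$ of $x^*$ everywhere. It solves at most $C\varepsilon^{-1/(1+s)}$ of the programs $(P\alpha)$ (section 4).
- No exponent $s>4/\sqrt\kappa$ is possible. If $P$ may be any positive definite matrix, no $s>0$ is possible (section 5).

For quadratic criteria with a common Hessian and linear constraints, with $M$ or $M^{-1}$ itself Stieltjes, we obtain the sharp count $\varepsilon^{-2/3}$. All counts refer to exact solutions of $(P\alpha)$, not to arithmetic operations.

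### 1.3 Earlier Work

Giesen, Müller, Laue and Swiercy [8], and Mairal and Yu [11] for the Lasso, approximate a path to within $\delta$ in objective value using $O(\delta^{-1/2})$ solutions. Under strong concavity this corresponds to $O(1/\varepsilon)$ solutions for distance $\varepsilon$. Liu and Grigas [10] obtain faster rates for smooth unconstrained problems. Dontchev, Krastanov, Rockafellar and Veliov [4] track strongly regular variational inequalities with fourth-order accuracy at the grid points, which does not control the kinks between those points.

For obstacle problems, Mignot [13] proved directional differentiability with respect to the data, without a rate. Higher-order expansions are known when the free boundary is regular [18]. Reduced basis methods for such problems are developed in [9], where Lipschitz dependence on the parameter is proved. We know of no earlier rate beyond the Lipschitz one that is uniform over meshes, bounded measurable coefficients and contact sets.

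The analytic ancestor of our work is the theorem of Bourdaud and Meyer [2] and Oswald [15] that $v\mapsto|v|$ is bounded on Sobolev spaces of order below $3/2$; see also Savaré [17]. Musina and Nazarov [14] express the Sobolev inner product of the positive and negative parts of a function as a double integral, and our identity (5) is a periodic form of theirs. These results treat one coordinate at a time, and so they suit a diagonal $P$. The main new step here, Lemma 1.1, allows the coordinates to be coupled with arbitrary strength. The absorption of a small constant in section 3 is in the spirit of Meyers [12].

## 2. Complementary Paths

The slacks $y$ and multipliers $u$ of $(P\alpha)$ satisfy $y\ge0$, $u\ge0$ and $y\cdot u=0$. We call such a pair of functions *complementary*. A nonnegative function has derivative zero at any zero where it is differentiable. Hence

$$y_i'u_i'=0\quad\text{wherever both derivatives exist.}\tag{1}$$

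We shall show that this orthogonality nearly persists after a further fractional differentiation, when angles are measured by a Stieltjes matrix.

If $B$ is Stieltjes, then $B^{-1}$ is entrywise nonnegative [3, Sec. 3.11], so $\omega=B^{-1}\mathbf 1$ is positive. The matrix $(\omega_iB_{ij}\omega_j)$ has positive row sums. Therefore

$$\|v\|_B^2=\sum_{0\le i<j}\beta_{ij}\Big(\frac{v_i}{\omega_i}-\frac{v_j}{\omega_j}\Big)^2,\qquad \beta_{ij}\ge0,\tag{2}$$

where $v_0/\omega_0$ means $0$. Thus a Lipschitz operation applied to each coordinate is controlled in the norm of $B$. This is the principle of Beurling and Deny [1].

We need an operation on sequences that detects departures from zero and whose Lipschitz bound involves only second differences. We build it from convex hulls merged in dyadic order, as in divide-and-conquer hull algorithms [16].

### 2.1 A Slope Drawn from Convex Hulls

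Let $N=2^L$ and $z=(z_0,\dots,z_N)\in\mathbb R^{N+1}$. For integers $a<b$, write $S(a,b)=(z_b-z_a)/(b-a)$. The *dyadic intervals* of level $k$ are the intervals $[j2^k,(j+1)2^k]\subset[0,N]$.

For $0\le t<N$, let $e_t=[t,t+1]$, and let $D_k(t)$ be the dyadic interval of level $k$ containing $e_t$. Put

$$m_k^+(t)=\min_{b\in D_k(t),\ b>t}S(t,b),\qquad m_k^-(t)=\max_{a\in D_k(t),\ a<t}S(a,t),$$

where an empty maximum is $-\infty$. Define

$$\lambda_t=\min_{0\le k\le L}\max\{m_k^+(t),m_k^-(t)\},\qquad U_t(z)=z_{t+1}-z_t-\lambda_t.$$

The map $U$ is continuous, piecewise linear and positively homogeneous. For a dyadic interval $D=[a,a+2\ell]$, put $\delta_Dz=z_a-2z_{a+\ell}+z_{a+2\ell}$. Sums over $\ell$ run through $1,2,4,\dots$.

**Lemma 1.1:** (i) $U_t(z)\ge0$.

(ii) Suppose $z\ge0$ and $z_N=0$. If $z_t=0$, then $U_t(z)=z_{t+1}$. If $z_{t+1}=0$, then $U_t(z)=0$.

(iii) For all $z$ and $\varphi$,

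$$\|U(z+\varphi)-U(z)\|\le4\sum_\ell \ell^{-1}\Big(\sum_{|D|=2\ell}(\delta_D\varphi)^2\Big)^{1/2}.$$

*Proof:* The term $k=0$ gives $\lambda_t\le z_{t+1}-z_t$, which is (i).

For (ii), if $z_t=0$, then $m_k^-\le0\le m_k^+$ for every $k$, and $m_L^+=0$. So $\lambda_t=0$. If $z_{t+1}=0$, then $m_k^+=-z_t$ for every $k$, so $\lambda_t=-z_t$.

For (iii), consider the hyperplanes on which two different chords have equal slopes. They divide $\mathbb R^{N+1}$ into finitely many open cells, and $U$ is linear on each cell. The right side of (iii) is a seminorm of $\varphi$. By continuity and integration along segments, it suffices to bound each of these linear maps. Fix $z$ in one cell.

*The chord that determines $\lambda_t$.* Call $t$ *alive* at level $k$ if $m_k^-(t)<m_k^+(t)$. This means that $(t,z_t)$ is a vertex of the lower convex hull over $D_k(t)$. As $k$ grows, $m_k^+$ is nonincreasing and $m_k^-$ is nondecreasing. Thus $t$ is alive exactly at the levels $0,\dots,k(t)$, for some $k(t)$.

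Passing to the next level extends $D_k(t)$ on one side only. An extension to the left leaves $m^+$ unchanged, and an extension to the right leaves $m^-$ unchanged. There are therefore two types of index.

- Type $+$: either $k(t)=L$, or the next extension is to the left. Then $\lambda_t=m^+_{k(t)}(t)$.
- Type $-$: the next extension is to the right. Then $\lambda_t=m^-_{k(t)}(t)$.

In both cases $\lambda_t$ is the slope over an interval $E(t)\subset D_{k(t)}(t)$ having $t$ as an endpoint. We claim that

$$\text{for each dyadic } D,\text{ at most two indices } t \text{ have } e_t\subset D \text{ and } E(t)\not\subset D.\tag{3}$$

Suppose that $t<t'$ are two such indices of the same type. Both $k(t)$ and $k(t')$ exceed the level of $D$, and from that level on the two indices have the same dyadic intervals.

Suppose the type is $+$. Then $E(t)=[t,b]$ with $b>t'$. The minimality of $S(t,b)$ gives $S(t,t')>S(t',b)$, so $t'$ is not alive at level $k(t)$. Put $k=k(t')<k(t)$. The extension from level $k$ is to the left, and $t$ is still alive after it. Every newly added point $a$ thus satisfies $S(a,t)<S(t,t')$, whence

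$$S(a,t')<S(t,t')\le m_k^-(t').$$

So $t'$ is alive at level $k+1$, a contradiction.

Suppose the type is $-$. Then $E(t')=[a,t']$ with $a<t$. The maximality of $S(a,t')$ gives $S(a,t)>S(t,t')$, so $k=k(t)<k(t')$. The extension from level $k$ is to the right, and $t'$ is still alive after it. Every newly added point $b$ satisfies $S(t',b)>S(t,t')$, whence

$$S(t,b)>S(t,t')\ge m_k^+(t).$$

So $t$ is alive at level $k+1$, again a contradiction. This proves (3).

*The linear map.* Interpolate $\varphi$ linearly between the integers. The map to be bounded sends $\varphi$ to the vector whose $t$-th entry is the mean of $\varphi'$ on $e_t$ minus its mean on $E(t)$.

Let $\chi_D$ equal $-1$ on the left half of $D$, $+1$ on the right half, and $0$ elsewhere. The Haar expansion reads

$$\varphi'=\text{constant}+\sum_{|D|\ge2}\frac{\delta_D\varphi}{|D|}\,\chi_D.$$

Let $a_{tD}$ be the mean of $\chi_D$ on $e_t$ minus its mean on $E(t)$. Fix a level $j\ge1$ and consider the matrix $(a_{tD})$ with $|D|=2^j$. Its absolute row sums are at most $2$.

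To bound a column, fix $D$ and suppose $a_{tD}\ne0$. Then $E(t)\not\subset D_{j-1}(t)$, because $\chi_D$ is constant on $D_{j-1}(t)$. By (3), at most four such indices have $e_t\subset D$. They contribute at most $8$.

For each remaining index, $E(t)$ overlaps $D$, so $E(t)\not\subset D_j(t)$. Let $i\ge j$ be least with $|E(t)|\le2^{i+1}$. Then $E(t)\not\subset D_i(t)$ and $|a_{tD}|\le2^{j-i}$. Also, $t$ is at distance less than $2^{i+1}$ from $D$, which leaves at most five choices of $D_i(t)$. By (3), at most ten indices belong to each $i$. The absolute column sum is therefore at most $8+20=28$.

The matrix thus has norm at most $\sqrt{2\cdot28}<8$. Summing over the levels proves (iii). ∎

### 2.2 A Theorem

In the rest of this section, functions have period $2$, and $\oint$ denotes the mean over a period. Write

$$\Delta_hv(\alpha)=v(\alpha+h)-v(\alpha),\qquad \delta_hv(\alpha)=v(\alpha+h)-2v(\alpha)+v(\alpha-h).$$

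**Lemma 1.2:** Let $B$ be Stieltjes, and let $y,u$ be continuous, periodic and complementary. For $h>0$,

$$\oint u(\alpha)\cdot y(\alpha\pm h)\le C\Big(\sum_\ell\ell^{-11/4}\oint\|\delta_{\ell h}y\|_B^2\Big)^{1/2}\Big(\oint\|\delta_hu\|_{B^{-1}}^2\Big)^{1/2}.$$

*Proof:* By reflection it suffices to treat the plus sign. Sample the functions, setting $y^t=y(\alpha+th)$ and $u^t=u(\alpha+th)$, and replace $y^N$ by $0$. Let $V^t$ be the vector whose $i$-th entry is $U_t(y_i^0,\dots,y_i^N)$.

By parts (i) and (ii) of Lemma 1.1,

$$V^t\cdot u^t=y^{t+1}\cdot u^t,\qquad V^t\cdot u^{t+1}=0,\qquad V^t\cdot u^{t+2}\ge0.$$

Consequently

$$\sum_{t<N}u^t\cdot y^{t+1}\le\Big(\sum_{t<N}\|V^t\|_B^2\Big)^{1/2}\Big(\sum_{t<N}\|u^t-2u^{t+1}+u^{t+2}\|_{B^{-1}}^2\Big)^{1/2}.\tag{4}$$

Part (iii) and the Cauchy–Schwarz inequality give

$$\|U(z+\varphi)-U(z)\|^2\le C\sum_\ell\ell^{-7/4}\sum_{|D|=2\ell}(\delta_D\varphi)^2.$$

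Apply this to each pair of sequences $y_i/\omega_i$ and $y_j/\omega_j$, multiply by $\beta_{ij}$, and add. Since $U$ is positively homogeneous, (2) yields

$$\sum_{t<N}\|V^t\|_B^2\le C\sum_\ell\ell^{-7/4}\sum_{|D|=2\ell}\|\delta_Dy\|_B^2.$$

Insert this in (4), average over $\alpha$, and apply Cauchy–Schwarz to the average. There are $N/(2\ell)$ intervals of length $2\ell$. The replacement of $y^N$ affects one term on the left and one term for each $\ell$ on the right, so it changes each sum by an amount bounded independently of $N$. Divide by $N$ and let $N\to\infty$. ∎

For $0<s<1/2$, define

$$\langle v,w\rangle_s=\int_0^\infty\Big(\oint\Delta_hv\cdot\Delta_hw\Big)\frac{dh}{h^{1+2s}},\qquad [v]_s^2=\langle v,v\rangle_s.$$

These are finite for piecewise continuously differentiable functions, even those with jumps.

**Theorem 1:** There is an absolute constant $C_0\ge2$ with the following property. Let $B$ be a Stieltjes matrix of any order, and let $y,u$ be continuous, piecewise $C^2$, periodic and complementary. Then for $0<s\le1/4$,

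$$\langle y',u'\rangle_s\le C_0\,s\,[B^{1/2}y']_s\,[B^{-1/2}u']_s.$$

*Proof:* Put $\sigma=1+s$. Let $y_\xi,u_\xi$, for $\xi\in\pi\mathbb Z$, be the Fourier coefficients. They are $O(\xi^{-2})$. Set

$$\rho_\xi=\operatorname{Re}(y_\xi\cdot\overline{u_\xi}),\qquad Q_y=\sum|\xi|^{2\sigma}\|B^{1/2}y_\xi\|^2,\qquad Q_u=\sum|\xi|^{2\sigma}\|B^{-1/2}u_\xi\|^2.$$

By Parseval's identity, after cancelling a common positive factor, the assertion is

$$\sum|\xi|^{2\sigma}\rho_\xi\le C_0s\sqrt{Q_yQ_u}.$$

Complementarity gives $\sum\rho_\xi=0$, and (1) gives $\sum\xi^2\rho_\xi=0$. With $\psi(\tau)=2\cos\tau-2+\tau^2\ge0$, it follows that

$$\Phi(h):=\oint u(\alpha)\cdot\big(y(\alpha+h)+y(\alpha-h)\big)=\sum\psi(h\xi)\rho_\xi.$$

Absolute convergence permits termwise integration:

$$\int_0^\infty\frac{\Phi(h)}{h^{1+2\sigma}}\,dh=\Big(\int_0^\infty\frac{\psi(\tau)}{\tau^{1+2\sigma}}\,d\tau\Big)\sum|\xi|^{2\sigma}\rho_\xi.\tag{5}$$

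For $\tau\ge3$ we have $\psi(\tau)\ge\tau^2/2$. The factor in parentheses is therefore at least $3^{-2s}/(4s)\ge1/(7s)$.

On the other hand,

$$\int_0^\infty\Big(\oint\|\delta_{\ell h}y\|_B^2\Big)\frac{dh}{h^{1+2\sigma}}=\ell^{2\sigma}Q_y\int_0^\infty\frac{16\sin^4(\tau/2)}{\tau^{1+2\sigma}}\,d\tau\le C\ell^{5/2}Q_y,$$

uniformly for $1\le\sigma\le5/4$. The same formula holds for $u$, with $B^{-1}$ in place of $B$. Since $\sum_\ell\ell^{-1/4}$ converges, Lemma 1.2 and Cauchy–Schwarz bound the left side of (5) by $C\sqrt{Q_yQ_u}$. The assertion follows. ∎

## 3. Smoothness of the Solution Path

The Kuhn–Tucker conditions keep the increments of $y'$ and $u'$ at an acute angle, up to a small error. Theorem 1 says that they are nearly orthogonal on average. Both statements can hold only if the increments are small. From now on,

$$s=\frac{1}{2C_0\sqrt\kappa}.$$

### 3.1 The Main Estimate

Fix $J$, $R$ and $P$ as in Condition 5. On $J$, write $x=x^*$, $y=g_R(x^*)$, $u=u_R^*$ and $d=\nabla(f_1-f_2)(x^*)$. Introduce the scaled quantities

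$$\tilde y=P^{-1/2}y,\qquad \tilde u=P^{1/2}u,\qquad \tilde G=P^{-1/2}G,\qquad \tilde M=\tilde GH^{-1}\tilde G^T,\qquad \tilde b=\tilde GH^{-1}d.$$

The eigenvalues of $\tilde M$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

**Lemma 2.1:** Assume Conditions 1 through 5. Except at finitely many points of $J$,

$$x'=H^{-1}(d+\tilde G^T\tilde u'),\qquad \tilde y'=\tilde M\tilde u'+\tilde b.\tag{6}$$

The functions $x,\tilde y,\tilde u,d,H^{-1},\tilde G,\tilde M,\tilde b$ are Lipschitz on $J$ with constant $C$.

*Proof:* Differentiating $\nabla f+G^Tu=0$ gives $-Hx'+d+G^Tu'=0$. Together with $y'=Gx'$, this is (6).

By (1), $\tilde u'\cdot\tilde M\tilde u'=-\tilde b\cdot\tilde u'$. Hence $\|\tilde u'\|\le\sqrt\kappa\,\|\tilde b\|\le C$, and (6) then bounds $x'$ and $\tilde y'$. With $\tilde g=P^{-1/2}g_R$,

$$-H'=\nabla^2(f_1-f_2)+D^3f[x']+\sum\tilde u_i'\nabla^2\tilde g_i+\sum u_iD^3g_i[x'].$$

Condition 5(b) bounds this expression, as well as $d'$ and $\tilde G'$. The remaining assertions follow from the product rule. ∎

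**Theorem 2:** Under Conditions 1 through 5,

$$\int_0^1\!\!\int_0^1\frac{\|x^{*\prime}(\alpha)-x^{*\prime}(\beta)\|^2}{|\alpha-\beta|^{1+2s}}\,d\alpha\,d\beta\le C.$$

The same bound holds for $\tilde y'$ and $\tilde u'$ on each $J\times J$.

*Proof:* Rescale $J$ to $[0,1]$, which changes only the constants. Extend $y$, $u$ and $\tilde M$ to even functions of period $2$, and extend $\tilde b$ to an odd one. The second equation of (6) persists. Thus

$$\Delta_h\tilde y'=\tilde M\,\Delta_h\tilde u'+r_h,\qquad r_h(\alpha)=(\Delta_h\tilde M)(\alpha)\,\tilde u'(\alpha+h)+\Delta_h\tilde b(\alpha).$$

The extension of $\tilde b$ has at most two bounded jumps per period. By Lemma 2.1, $\oint\|r_h\|\le C\min(h,1)$.

Put $\gamma=\kappa^{1/2}+\kappa^{-1/2}$. Each eigenvalue $\mu$ of $\tilde M$ satisfies $\mu^2+1\le\gamma\mu$, so

$$\|\tilde Mv\|^2+\|v\|^2\le\gamma\,v\cdot\tilde Mv$$

for all $v$. Take $v=\Delta_h\tilde u'$. Since $\tilde y'$ and $\tilde u'$ are bounded,

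$$\|\Delta_h\tilde y'\|^2+\|\Delta_h\tilde u'\|^2\le\gamma\,\Delta_hy'\cdot\Delta_hu'+C\|r_h\|.$$

Let $\Sigma=[\tilde y']_s^2+[\tilde u']_s^2$. It is finite because the path is piecewise analytic. Integration gives

$$\Sigma\le\gamma\langle y',u'\rangle_s+C.$$

If $P^{-1}$ is Stieltjes, apply Theorem 1 with $B=P^{-1}$. If $P$ is Stieltjes, apply it with $B=P$ and with $y$ and $u$ interchanged. In either case,

$$\Sigma\le2\sqrt\kappa\cdot C_0s\cdot\frac{\Sigma}{2}+C=\frac\Sigma2+C.$$

Hence $\Sigma\le C$. This gives the bounds on $J\times J$ for $\tilde y'$ and $\tilde u'$. By (6) and Lemma 2.1, it also gives the bound there for $x'$.

Finally, any two points at distance at most $1/(2K)$ lie together in one of the intervals

$$J_j=\Big[\frac{j}{2K},\frac{j+2}{2K}\Big],\qquad 0\le j\le2K-2.\tag{7}$$

The remaining pairs contribute at most $C$, since $x'$ is bounded. ∎

### 3.2 Extrapolation

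The predictor of [7, Sec. 4.2] uses the derivative computed from the constraints currently binding. It ignores every point of change inside the step.

**Corollary 2.1:** Under Conditions 1 through 5, for $0<h<1$,

$$\int_0^{1-h}\|x^*(\alpha+h)-x^*(\alpha)-hx^{*\prime}(\alpha)\|^2\,d\alpha\le Ch^{2+2s}.$$

*Proof:* The integrand is at most $h\int_\alpha^{\alpha+h}\|x^{*\prime}(\beta)-x^{*\prime}(\alpha)\|^2d\beta$. Insert the factor $(h/|\alpha-\beta|)^{1+2s}\ge1$ and apply Theorem 2. ∎

## 4. Choosing the Step Size

To pass from mean-square accuracy to uniform accuracy, we vary the step. For an interval $I=[a,b]$, define

$$\eta(I)^2=u^*(a)\cdot g(x^*(b))+u^*(b)\cdot g(x^*(a)).$$

This number is available once the two endpoint problems are solved. A constraint contributes only if it has a positive multiplier at one end and is slack at the other. In the language of [7], $\eta$ weighs the excess and deficiency accumulated over the step.

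### 4.1 A Bisection Algorithm

*Step 1:* Solve $(P0)$ and $(P1)$. Put $[0,1]$ on a list.

*Step 2:* Remove an interval $I$ from the list. If $\eta(I)\le\varepsilon$ and $|I|^2\le\varepsilon$, accept it. Otherwise solve $(P\alpha)$ at its midpoint and put both halves on the list. Repeat until the list is empty.

*Step 3:* On each accepted interval, let $\bar x$ be the linear interpolant of the two endpoint solutions.

**Theorem 3:** Assume Conditions 1 through 5, and let $0<\varepsilon\le1$. The algorithm solves at most $C\varepsilon^{-1/(1+s)}$ programs. For every $\alpha\in[0,1]$, the point $\bar x(\alpha)$ is feasible and $\|\bar x(\alpha)-x^*(\alpha)\|\le C\varepsilon$.

*Proof:* Feasibility follows from convexity. If $\varepsilon>K^{-2}$, the error bound follows from the Lipschitz property. Otherwise each accepted interval $I=[a,b]$, of length $h$, lies in an interval $J$ of Condition 5.

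Let bars denote linear interpolation on $I$. Put $e_y=P^{-1/2}(y-\bar y)$ and $e_u=P^{1/2}(u-\bar u)$. Freezing the coefficients of (6) at $a$ changes the right sides by at most $Ch$. After integration,

$$e_y=\tilde M(a)e_u+O(h^2),\qquad x-\bar x=H(a)^{-1}\tilde G(a)^Te_u+O(h^2).$$

By complementarity,

$$e_y\cdot e_u=\bar y\cdot\bar u-y\cdot\bar u-\bar y\cdot u\le\bar y\cdot\bar u\le\eta(I)^2/4.\tag{8}$$

Thus $\kappa^{-1/2}\|e_u\|^2\le\eta(I)^2/4+Ch^2\|e_u\|$. It follows that

$$\|x-\bar x\|\le C\big(\eta(I)+h^2\big)\le C\varepsilon.$$

To count the bisections, note that (1) gives, for any $I=[a,b]\subset J$,

$$\eta(I)^2=-\big(y(b)-y(a)\big)\cdot\big(u(b)-u(a)\big)=\frac12\iint_{I\times I}\big(y'(\alpha)-y'(\beta)\big)\cdot\big(u'(\alpha)-u'(\beta)\big)\,d\alpha\,d\beta.\tag{9}$$

Take any nonoverlapping intervals of a common length $h\le1/(2K)$. Each lies in one of the intervals (7). By (9) and Theorem 2,

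$$\sum_I\eta(I)^2\le Ch^{1+2s}.\tag{10}$$

So at most $\min\{1/h,\ Ch^{1+2s}/\varepsilon^2\}$ intervals of length $h$ fail the test on $\eta$. Sum over the dyadic lengths, using the first bound when $h\ge\varepsilon^{1/(1+s)}$ and the second otherwise. The total is at most $C\varepsilon^{-1/(1+s)}$. Intervals longer than $1/(2K)$ or than $\sqrt\varepsilon$ account for at most $4K+2\varepsilon^{-1/2}$ further bisections. ∎

Call $(P\alpha)$ *linear-quadratic* if $f_1$ and $f_2$ are quadratic with the same Hessian $-H$, and every constraint that ever binds is linear. The $O(h^2)$ terms above then vanish, and the test on $|I|$ may be omitted. Moreover, $\bar x$ maximizes the Lagrangian with multipliers $\bar u$. Weak duality and (8) give

$$\|\bar x-x^*\|_H\le\varepsilon/2,\qquad f(x^*;\alpha)-f(\bar x;\alpha)\le\varepsilon^2/4.\tag{11}$$

Under Condition 5, accuracy $\delta$ in objective value therefore costs $O(\delta^{-1/(2+2s)})$ solutions for such programs. This improves on the $O(\delta^{-1/2})$ of [8].

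### 4.2 The Exact Stieltjes Case

When the dual Hessian or its inverse has the Stieltjes sign pattern itself, a separate argument gives the best exponent.

**Theorem 4:** Let $(P\alpha)$ be linear-quadratic. Suppose that $M$ or $M^{-1}$ is Stieltjes for a set $R$ of linear constraints containing all those that ever bind. Put $\Lambda=\|\nabla(f_1-f_2)\|_{H^{-1}}$. Then the algorithm, without the test on $|I|$, attains (11) after solving at most $2+5(\Lambda/\varepsilon)^{2/3}$ programs.

*Proof:* If $M$ is Stieltjes, put $(B,v,w)=(M,u,y)$. Otherwise put $(B,v,w)=(M^{-1},y,u)$. In both cases $w=Bv+r_0+\alpha r$ for constant vectors $r_0,r$, and

$$\|r\|_{B^{-1}}=\|GH^{-1}d\|_{M^{-1}}\le\Lambda.$$

For a Stieltjes matrix, the complementary solution is the least element of the set $\{v\ge0: Bv+r_0+\alpha r\ge0\}$ [3, Sec. 3.11]. Hence every component of $v(\alpha)$ is convex.

Take points of differentiability $\alpha<\beta$, and put $p=v'(\alpha)$ and $q=v'(\beta)$. Then $p\le q$. By (1), $(Bp)_i=-r_i$ whenever $p_i\ne0$, and likewise for $q$. It follows that $\|p\|_B\le\Lambda$ and that

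$$(p_++q_-)\cdot B(q-p)=0,$$

where the subscripts denote positive and negative parts.

Let $\Psi(p)=|p|\cdot Bp$, with the absolute value taken componentwise. By (2), $|\Psi(p)|\le\|p\|_B^2\le\Lambda^2$. We claim that

$$\Psi(q)-\Psi(p)-2(p_++q_-)\cdot B(q-p)\ge\tfrac12\|q-p\|_B^2.\tag{12}$$

It suffices to check this for each term of (2). Let $\phi$ be the affine function on $[0,1]$ running from $p_i/\omega_i$ to $p_j/\omega_j$. Define $\zeta\ge\phi$ in the same way from $q$. The corresponding term on the left of (12) is $\beta_{ij}$ times the integral of

$$|\zeta|'\zeta'-|\phi|'\phi'-2(\phi_++\zeta_-)'(\zeta'-\phi').$$

Where $\phi>0$ or $\zeta<0$, this equals $(\zeta'-\phi')^2$. Almost everywhere else it equals $\zeta'^2+\phi'^2$, which is at least $\frac12(\zeta'-\phi')^2$. This proves (12).

Thus $\Psi(v'(\alpha))$ is nondecreasing, with total increase at most $2\Lambda^2$. The integrand in (9) equals $\|v'(\alpha)-v'(\beta)\|_B^2$. By (12), $\eta(I)^2$ is at most $|I|^2$ times the increase of $\Psi(v')$ inside $I$.

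At most $\min\{1/h,\ 2\Lambda^2h^2/\varepsilon^2\}$ intervals of length $h$ are therefore bisected. Splitting the dyadic sum at $h=(\varepsilon/\Lambda)^{2/3}$ bounds it by $(2+\frac83)(\Lambda/\varepsilon)^{2/3}$. ∎

## 5. Examples

### 5.1 Obstacle and Contact Problems

Take a shape-regular simplicial mesh of a bounded polyhedral domain in $\mathbb R^\nu$. Let $x$ range over the continuous piecewise linear vector fields that vanish at a prescribed set of nodes, with the norm of the Sobolev space $W^{1,2}$. Let

$$f_j(x)=l_j(x)-\tfrac12a_j(x,x),\qquad \mu_0\|x\|^2\le a_j(x,x)\le\mu_1\|x\|^2,$$

where $l_j$ is linear and $a_j$ is symmetric and bilinear. Impose lower bounds on the first component of $x$ at any set $R$ of free nodes.

This includes scalar obstacle problems with bounded measurable elliptic coefficients. By Korn's inequality, it also includes frictionless contact of a partly clamped elastic body along a flat face. In that case the stiffness matrix need not have any sign pattern.

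On a simplex $T$ of diameter $h_T$, the integral of $|\nabla x|^2+|x|^2$ is comparable to

$$h_T^{\nu-2}\sum_{\text{edges }ij}|x_i-x_j|^2+h_T^\nu\sum_{\text{vertices }i}|x_i|^2.$$

The constants depend only on $\nu$ and the shape regularity. Summing over $T$ shows that $H(\alpha)$, in the nodal basis, is spectrally equivalent to a Stieltjes matrix $B_0$.

Hence $M=(H^{-1})_{RR}$ is equivalent to $(B_0^{-1})_{RR}$. The inverse of the latter is a Schur complement of $B_0$, and so is Stieltjes. Take $P$ to be a suitable multiple of $(B_0^{-1})_{RR}$. Then Condition 5(a) holds with $\kappa$ at most a constant times $\mu_1/\mu_0$.

The same equivalence bounds $P^{-1/2}G$. Condition 5(b) therefore holds with $K$ depending only on the constants already named, the norms of $l_1$ and $l_2$, and the norm of one feasible field.

Theorems 2 and 3 thus hold independently of the mesh size, with no assumption on the shape of the contact set. In particular, for $N\ge2$ the path lies within $CN^{-1-s}$ of the span of $N$ of its own points. Its Kolmogorov $N$-width is therefore at most $CN^{-1-s}$.

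Suppose the data are bounded uniformly under mesh refinement and the discrete solutions converge in $W^{1,2}$ for each $\alpha$. Then the limit path obeys the same width bound. Indeed, the paths are uniformly Lipschitz, so they converge uniformly, and the $N$ interpolation nodes converge along a subsequence.

### 5.2 Ordered and Cumulative Constraints

Let $f_1,f_2$ be criteria in $n$ variables, not necessarily quadratic, that obey the derivative bounds of Condition 5(b). Suppose the eigenvalues of their negated Hessians lie in $[\kappa^{-1/2},\kappa^{1/2}]$. For linear constraints with independent rows, $P=GG^T$ then satisfies the inequalities in Condition 5(a), and $\|P^{-1/2}G\|=1$.

For the order constraints $x_1\le\dots\le x_n$, the matrix $P$ is tridiagonal and Stieltjes. For the production requirements $x_1+\dots+x_i\ge d_i$, $i=1,\dots,n$, the same is true of $P^{-1}$. In both cases the condition number of $P$ grows like $n^2$, while the bounds of Theorems 2 and 3 do not depend on $n$.

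### 5.3 Limits on the Exponent

Call $s'\ge0$ *attainable* for $\kappa$ if, for every $K$, there is a constant $C$ with the following property. Every program satisfying Conditions 1 through 5 with these $\kappa$ and $K$ has, for all $0<\varepsilon\le1$, a piecewise linear approximation of $x^*$ with uniform error at most $\varepsilon$ and at most $C\varepsilon^{-1/(1+s')}$ pieces.

**Theorem 5:** The supremum of the attainable exponents lies between $1/(2C_0\sqrt\kappa)$ and $\min\{1/2,\ 4/\sqrt\kappa\}$. If Condition 5 is relaxed to admit every positive definite $P$, then no positive exponent is attainable, even for $\kappa=1$.

*Proof:* The lower bound is Theorem 3.

For the bound $1/2$, project onto the nonnegative orthant the point with coordinates $(\alpha-i/(n+1))/\sqrt n$, $i=1,\dots,n$. Condition 5 holds with $P=I$ and $\kappa=K=1$. An approximation with $N$ pieces, where $n=8N$, is affine across three consecutive points of the grid $i/(n+1)$. The second difference of $x^*$ at these points has norm $1/((n+1)\sqrt n)$. The error is at least a quarter of this, which is of order $N^{-3/2}$.

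For the other bound we use an iterated tent map, a device familiar from lower bounds for neural networks [19]. Let $\kappa>1$, and put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\rho=\theta/2$. Define

$$z_0=2\alpha-1,\qquad z_{j+1}=\theta|z_j|-\rho^{j+1}\quad(0\le j<k).$$

Then $z_k$ takes the values $\pm\rho^k$ alternately at the points $i/2^k$. In vector form, $z=W|z|+c(\alpha)$, where $\|W\|\le\theta$ and $c$ is affine with $\|c'\|=2$.

On the doubled space, define a linear map $\hat W$ by

$$\hat W(a,a)=(Wa,-Wa),\qquad \hat W(b,-b)=(W^Tb,W^Tb).$$

It is symmetric and has norm at most $\theta$. Hence $A=(I+\hat W)^{-1}(I-\hat W)$ is symmetric, with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$.

The complementary vectors $x=(z_+,z_-)$ and $u=(z_-,z_+)$ satisfy $x-u=\hat W(x+u)+(c,-c)$. Equivalently,

$$Ax-u=q(\alpha),\qquad q=(I+\hat W)^{-1}(c,-c).$$

So $x$ maximizes $q(\alpha)\cdot x-\frac12x^TAx$ over $x\ge0$. Condition 5 holds with $P=I$ and with $K$ depending only on $\kappa$.

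An approximation with error at most $\rho^k/2$ must reproduce the $2^k$ sign changes of $z_k$. It therefore needs more than $2^{k-1}$ linear pieces. Letting $k\to\infty$ gives

$$s'\le\log_2(1/\theta)\le3/(\sqrt\kappa-1).$$

This is at most $4/\sqrt\kappa$ when $\kappa\ge16$. For smaller $\kappa$, the bound $1/2$ is stronger than $4/\sqrt\kappa$.

Finally, build this example for a large value $\kappa_0$. Change variables so that $H=I$, and rescale so that $\|\nabla(f_1-f_2)\|\le1$. Distances change by factors bounded in terms of $\kappa_0$ alone. With $P=M$, the relaxed Condition 5 holds for $\kappa=K=1$. Any attainable exponent is then at most $4/\sqrt{\kappa_0}$, and $\kappa_0$ is arbitrary. ∎

The last example is the projection of a line onto a polyhedron, the kind of problem illustrated in [7, Sec. 3]. Even for that class, a uniform gain requires some structure in the constraints. The count of sign changes also applies to polynomial pieces of any fixed degree. Higher-order extrapolation therefore cannot improve the order $1/\sqrt\kappa$.

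## 6. Some Extensions

### 6.1 Several Parameters

Let the linear term of a linear-quadratic program depend affinely on $p\in[0,1]^k$. Suppose the bounds of Condition 5 hold on every segment of the cube, with a single $R$ and $P$. Constants may now depend on $k$.

Subdivide a cube into $2^k$ equal cubes whenever some pair of its vertices has $\eta>\varepsilon$, and interpolate multilinearly on the accepted cubes. On such a cube $\bar y\cdot\bar u\le\varepsilon^2$. As in (8), the error in the norm of $H$ is then at most $\varepsilon$.

The pairs of vertices of the cubes of side $h$ lie on $O(h^{1-k})$ lattice segments. On a segment whose largest coordinate extent is $\tau\le1$, rescale $x$ by $1/\tau$ and apply (10). This gives

$$\sum\eta^2\le C\tau^2(h/\tau)^{1+2s}\le Ch^{1+2s}.$$

For segments with fewer than $2K$ steps, the same estimate follows from $\eta\le Ch$.

Thus at most $\min\{h^{-k},\ Ch^{2+2s-k}/\varepsilon^2\}$ cubes of side $h$ are subdivided. None is subdivided once $Ch\le\varepsilon$. Summing over dyadic $h$, the number of programs solved is $O(\varepsilon^{-2/(1+s)})$ for $k=2$ and $O(\varepsilon^{-(k-2s)})$ for $k\ge3$. A uniform grid based on the Lipschitz bound uses order $\varepsilon^{-k}$.

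### 6.2 Remaining Questions

The constant $1/(2C_0)$ produced by the proof is small. Theorem 5 determines the best exponent only up to an absolute factor.

Condition 5 also requires the gradients indexed by $R$ to be independent. It admits two-sided bounds on a variable only if at most one of them binds in each interval $J$. Whether Theorems 2 and 3 hold for unrestricted two-sided bounds is left open.

## References

1. Beurling, A. and Deny, J., "Espaces de Dirichlet. I. Le cas élémentaire," *Acta Mathematica*, Vol. 99 (1958), pp. 203–224.
2. Bourdaud, G. and Meyer, Y., "Fonctions qui opèrent sur les espaces de Sobolev," *Journal of Functional Analysis*, Vol. 97 (1991), pp. 351–360.
3. Cottle, R., Pang, J.-S. and Stone, R., *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
4. Dontchev, A., Krastanov, M., Rockafellar, R. and Veliov, V., "An Euler–Newton Continuation Method for Tracking Solution Trajectories of Parametric Variational Inequalities," *SIAM Journal on Control and Optimization*, Vol. 51 (2013), pp. 1823–1840.
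5. Gärtner, B., Jaggi, M. and Maria, C., "An Exponential Lower Bound on the Complexity of Regularization Paths," *Journal of Computational Geometry*, Vol. 3 (2012), pp. 168–195.
6. Geoffrion, A., "Strictly Concave Parametric Programming, Part I: Basic Theory," *Management Science*, Vol. 13, No. 3 (1966).
7. Geoffrion, A., "Strictly Concave Parametric Programming, Part II: Additional Theory and Computational Considerations," *Management Science*, Vol. 13, No. 5 (1967), pp. 359–370.
8. Giesen, J., Müller, J., Laue, S. and Swiercy, S., "Approximating Concavely Parameterized Optimization Problems," *Advances in Neural Information Processing Systems*, Vol. 25 (2012).
9. Haasdonk, B., Salomon, J. and Wohlmuth, B., "A Reduced Basis Method for Parametrized Variational Inequalities," *SIAM Journal on Numerical Analysis*, Vol. 50 (2012), pp. 2656–2676.
10. Liu, H. and Grigas, P., "New Methods for Parametric Optimization via Differential Equations," arXiv:2306.08812.
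11. Mairal, J. and Yu, B., "Complexity Analysis of the Lasso Regularization Path," *Proceedings of the 29th International Conference on Machine Learning*, 2012.
12. Meyers, N., "An $L^p$-Estimate for the Gradient of Solutions of Second Order Elliptic Divergence Equations," *Annali della Scuola Normale Superiore di Pisa*, Vol. 17 (1963), pp. 189–206.
13. Mignot, F., "Contrôle dans les inéquations variationelles elliptiques," *Journal of Functional Analysis*, Vol. 22 (1976), pp. 130–185.
14. Musina, R. and Nazarov, A., "A Note on Truncations in Fractional Sobolev Spaces," arXiv:1701.04425.
15. Oswald, P., "On the Boundedness of the Mapping $f\to|f|$ in Besov Spaces," *Commentationes Mathematicae Universitatis Carolinae*, Vol. 33 (1992), pp. 57–66.
16. Preparata, F. and Hong, S., "Convex Hulls of Finite Sets of Points in Two and Three Dimensions," *Communications of the ACM*, Vol. 20 (1977), pp. 87–93.
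17. Savaré, G., "On the Regularity of the Positive Part of Functions," *Nonlinear Analysis*, Vol. 27 (1996), pp. 1055–1074.
18. Serfaty, S. and Serra, J., "Quantitative Stability of the Free Boundary in the Obstacle Problem," *Analysis & PDE*, Vol. 11 (2018), pp. 1803–1839.
19. Telgarsky, M., "Benefits of Depth in Neural Networks," *Proceedings of the 29th Conference on Learning Theory*, 2016.
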